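# Cleaner Labels Need Not Hurt: Monotone Learning from Positive-Unlabeled and Noisy Binary Data of Unknown Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

In positive-unlabeled (PU) learning, an algorithm can get worse when its labels get better. We ask whether a learner that is not told the quality of its labels can rule this out for every data distribution. We consider randomized learners, expected test performance, and binary labels whose corruption is independent of the instance given the class. Our positive results cover AUC under unknown contamination or unknown flip rates. They also cover accuracy under symmetric noise and in one-sample PU learning with a known class prior.

First, we construct a model selection rule whose performance is exactly nondecreasing in both label quality and sample size. Its regret is $O(\sqrt{D/n}/\theta)$, where $D$ is the complexity of the candidate class and $\theta$ is the unknown strength of the label signal. In particular, internal label shift never lowers its AUC. Second, for symmetric noise and one-sample PU data, we convert an arbitrary learner into one that is monotone in label quality. With four times as many examples, it matches the best performance of the original learner at any equal or lower quality, up to $O(\sqrt{\log n/n}/\theta)$. Finally, we show that some restriction on the metric is necessary: for accuracy with two unknown flip rates and an unknown prior, no consistent learner is monotone.

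## 1 Introduction

Weak supervision comes in degrees. An annotator may reveal a larger or smaller share of the positives, an unlabeled pool may hide many positives or few, and labels may be flipped often or rarely. Improving the labels is costly, so one would like a guarantee that it will not damage the resulting model.

Wang et al. (2026) found that standard PU algorithms offer no such guarantee. In their benchmark, algorithms designed for the two-sample (TS) setting lost accuracy in the one-sample (OS) setting as more positives were revealed. They traced the loss to *internal label shift* (ILS): revealed positives leave the unlabeled pool, which becomes purer than the algorithm assumes. Their calibration removes the resulting bias when the setting is known. They also studied two validation criteria, proxy accuracy (PA) and proxy AUC (PAUC), which order models correctly in expectation. However, an unbiased criterion does not ensure that better labels give a better model. Section 3.1 shows that selection by PAUC can itself deteriorate as the pool becomes purer.

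This suggests a general question. *Is there one learner, unaware of the quality of its labels, that learns at the usual rate and never gets worse as the quality improves?*

Blackwell's comparison of experiments (Blackwell, 1953) does not answer it, because imitating a worse source requires knowing how much noise to add. Monotone learning (Pestov, 2022; Bousquet et al., 2022) does not answer it either. That theory concerns the sample size, which the learner observes. Given more examples, a learner can reproduce its earlier decision from a prefix and then improve on it. Given cleaner labels, it has no prefix to return to, and the noise level is in general not identifiable.

Our results, all for randomized learners and expected performance, are as follows.

- **Model selection can be monotone at a constant-factor cost in the regret bound (Theorem 1).** This holds for AUC under two-parameter contamination or flip noise, and for accuracy under symmetric noise or OS data with a known prior. The rule is also monotone in the sample size.
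- **Any learner can be made monotone along a one-parameter noise family (Theorem 2).** For the same metrics under symmetric noise or OS data, a black-box wrapper attains the running maximum of the learner's performance curve, up to a vanishing term.
- **The metric matters (Proposition 2).** For accuracy with two unknown flip rates and an unknown prior, every consistent learner can lose almost $1/2$ when noisy labels are replaced by clean ones.

## 2 Preliminaries

This section describes the supervision models and reviews earlier work.

### 2.1 Weakly Supervised Binary Learning

**Problem Setting.** Let $(X,Y)$ take values in $\mathcal X\times\{-1,+1\}$, where $\mathcal X$ is a standard Borel space. The class prior is $\pi\in(0,1)$, and the class-conditional laws are $P_+$ and $P_-$. We define the *gain* of a model as

- $\mu(h)=2\,\mathrm{AUC}(h)-1$ for a scorer $h:\mathcal X\to\mathbb R$, with ties counted as one half, or
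- $\mu(h)=2\,\mathrm{ACC}(h)-1$ for a classifier $h:\mathcal X\to\{-1,+1\}$.

In both cases $\mu(-h)=-\mu(h)$. The AUC of a classifier is its balanced accuracy.

**Data Generation Assumption.** The learner receives i.i.d. observations from an unknown *source* $\omega$ in one of the following families. We write $\omega'\preceq\omega$ when $\omega$ is at least as good as $\omega'$.

- **(A) Contaminated samples.** Here $\omega=(p_0,p_1)$ with $0\le p_0<p_1\le1$. An observation is an independent pair $(X_0,X_1)$ with $X_i\sim p_iP_++(1-p_i)P_-$. We put $\omega'\preceq\omega$ if $[p_0',p_1']\subseteq[p_0,p_1]$.
- **(B) Label flips.** Here $\omega=(q_0,q_1)$ with $0\le q_0<q_1\le1$. An example is $(X,Z)$, where, given $(X,Y)$, the label $Z\in\{0,1\}$ has mean $q_1$ for positives and $q_0$ for negatives. The order is Blackwell's: $\omega'\preceq\omega$ if $q_i'=\beta_0+(\beta_1-\beta_0)q_i$ for $i=0,1$ and some $0\le\beta_0<\beta_1\le1$.
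- **(C) Replacement noise.** Here $\omega=t\in(0,1]$, with the usual order. With probability $t$, the label is $Z=\mathbb I(Y=+1)$. Otherwise $Z$ is an independent draw from a known law. This is a subfamily of (B) with $q_1-q_0=t$.

In (B) and (C), an observation consists of two independent examples $(X,Z)$ and $(X',Z')$.

Symmetric noise is (C) with replacement by a fair coin. The OS setting with label frequency $c$ is (C) with replacement by $0$ and $t=c$. The TS setting is (A) with $\omega=(\pi,1)$. Conditionally on the numbers $n_{\rm P}$ and $n_{\rm U}$ of positive and unlabeled points, the OS setting is also (A), with $\omega=(\bar\pi,1)$ and $\bar\pi=(1-c)\pi/(1-c\pi)$.

**Proxies.** We treat the cases in Table 1. Each has a statistic $\xi(h,O)\in[-1,1]$ that can be computed from an observation $O$, and a *signal strength* $\theta(\omega)\in(0,1]$. The learner knows the case, but not $\omega$ or $\theta$. It knows $\pi$ only in the last row.

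*Table 1: Metrics and proxies. The first row is an affine form of PAUC, and the last is an analogue of PA.*

| Family | Metric | Proxy $\xi(h,O)$ | $\theta(\omega)$ |
|---|---|---|---|
| (A) | AUC | $\operatorname{sgn}(h(X_1)-h(X_0))$ | $p_1-p_0$ |
| (B) or (C) | AUC | $(Z-Z')\operatorname{sgn}(h(X)-h(X'))$ | $2\pi(1-\pi)(q_1-q_0)$ |
| (C), symmetric | ACC | $(2Z-1)h(X)$ | $t$ |
| (C), OS with known $\pi$ | ACC | $Z(2\pi h(X)-h(X'))/3$ | $\pi t/3$ |

**Definition 1 (Quality monotonicity).** Let $G(n,\omega)$ be the expected gain of a learner given $n$ observations from $\omega$. The expectation is over the data and the learner's randomness. The learner is *quality-monotone* if $G(n,\omega')\le G(n,\omega)$ for every law of $(X,Y)$, every $n$, and all $\omega'\preceq\omega$.

### 2.2 Related Algorithms

Devroye et al. (1996) asked whether a universally consistent classifier can be monotone in the sample size. Viering et al. (2020) and Mhammedi (2021) obtained weaker forms of monotonicity, and Pestov (2022) answered the question. Bousquet et al. (2022) then made any supervised classifier monotone at an additive cost of $O(\sqrt{\log n/n})$. We borrow three ideas from this literature: choosing between a model and its negation, giving up a little performance to create slack, and switching models only after a clear improvement.

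The PU settings are those of Elkan and Noto (2008) and du Plessis et al. (2014), and (A) is the mutual contamination model of Scott et al. (2013). Menon et al. (2015) showed that AUC and balanced error transform affinely under such corruption. Mansouri and Ben-David (2025) gave finite-sample PU bounds without the class prior. Selecting among hypotheses on noisy labels goes back to Angluin and Laird (1988), and adding label noise deliberately is a known reduction technique (Ralaivola et al., 2006). These works bound the risk at each noise level. To our knowledge, they have not been extended to order the risks at different levels.

## 3 Monotone Model Selection

We first show that maximizing a proxy is not quality-monotone. We then introduce two devices and combine them.

### 3.1 Motivation

Let $P_+$ be concentrated on the point $0$, and let $P_-$ put masses $0.4$ and $0.6$ on the points $1$ and $2$. Consider scorers with $f(1)>f(0)>f(2)$ and $g(1)<g(0)=g(2)$. Their AUCs are $0.6$ and $0.7$.

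Select between them by PAUC on one positive and one unlabeled point, breaking ties at random. Then $g$ is chosen with probability $0.4+0.1\bar\pi$, so the expected AUC is $0.64+0.01\bar\pi$. It falls as the unlabeled pool becomes purer.

### 3.2 Random Degradation

The first device limits how quickly the law of a selected model can change with the source.

**Definition 2 (Random degradation).** Let $\alpha_0$ and $\alpha_1$ be the minimum and maximum of three independent uniform variables on $[0,1]$. Draw them once for the whole sample, and transform the observations independently as follows.

- In (A), use two observations to form one. The new coordinate $i$ comes from its own observation, and equals that observation's $X_1$ with probability $\alpha_i$ and its $X_0$ otherwise. Put $\lambda=\alpha_1-\alpha_0$.
- In (B), replace each label $Z$ by a Bernoulli variable with mean $\alpha_Z$. Put $\lambda=\alpha_1-\alpha_0$.
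- In (C), keep each label with probability $\lambda=\alpha_1$, and otherwise redraw it from the replacement law.

**Proposition 1.** *In each case of Table 1,*
$$\mathbb E_\omega\,\xi(h,O)=\theta(\omega)\mu(h).\tag{1}$$
*Given $(\alpha_0,\alpha_1)$, the degraded observations are i.i.d. from a source in the same family with strength $\lambda\theta(\omega)$. Moreover, $\mathbb E[1/\lambda]\le3$. If $\nu_\omega$ is the law of this random source and $\omega'\preceq\omega$, then $s=\theta(\omega')/\theta(\omega)\le1$ and*
$$\nu_\omega\ge s^3\nu_{\omega'}.\tag{2}$$

See Appendix A.1 for the proof. By (2), a run on the better source reproduces a run on the worse source with probability $s^3$. This holds for all comparable pairs, although the learner knows neither source.

### 3.3 The Sign Gate

On the remaining event, selection may do slightly worse with the better source. The second device compensates for this loss.

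**Definition 3 (Sign gate).** Let $k$ be odd. One *vote* on a model $h$ uses $k$ fresh observations. Draw $V$ uniformly from $[0,1]$, generate conditionally independent signs with means $V\xi(h,O_i)$, and take their majority. The *gate of size $k$* multiplies $h$ by the product of five independent votes.

**Lemma 1.** *Put $\Delta_k=1/(16\sqrt k)$. The gated model has expected gain $\Psi_k(\theta|\mu(h)|)/\theta$, where $\Psi_k$ is a polynomial on $[0,1]$ depending only on $k$. We have $\Psi_k(0)=0$, and the extension of $\Psi_k$ by zero to negative arguments is convex and nondecreasing. For $x\in[0,1]$ and $s\in(0,1]$,*
$$\Psi_k(x)\ge x-114\Delta_k,\tag{3}$$
$$x\Psi_k'(x)-\Psi_k(x)\ge4\big[\Psi_k(x)-\Psi_k(x-\Delta_k)\big]\ge4\Delta_k\Psi_k(x),\tag{4}$$
$$\Psi_k(sx)/s\le s^3\Psi_k(x)+(1-s^3)\Psi_k(x-\Delta_k),\tag{5}$$
$$\Psi_k(x)\le2\Psi_{49k}(x/2).\tag{6}$$

See Appendix A.2 for the proof. Inequality (5) is designed to match (2). Up to the factor $\theta$, its left side is the value of a model under the worse source. Its right side is the value under the better source of keeping that model with probability $s^3$ and otherwise taking a slightly inferior one. Since $\Psi_k$ is convex, the selection error needs to be small only on average.

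### 3.4 The Proposed Selection Rule

Let $\mathcal H_0\subseteq\mathcal H_1\subseteq\cdots$ be nonempty countable classes, possibly all equal. Write $v_n(h)$ for the average proxy over $n$ observations. Suppose that known numbers $1\le D_0\le D_1\le\cdots$ satisfy
$$\mathbb E_\omega\sup_{h\in\mathcal H_j}|v_n(h)-\theta(\omega)\mu(h)|\le\sqrt{D_j/n}\tag{7}$$
for all distributions, sources, and $n$.

For a finite class, one can take $D_j=2\ln(2|\mathcal H_j|)$. For classifiers of VC dimension $d\ge1$, each proxy is a combination of two values of $h$ with bounded coefficients. The standard chaining bound then gives $D_j=O(d)$ (Devroye and Lugosi, 2001).

Put $k_j=49^j$ and $n_j=\lceil672^2D_j\rceil49^j$.

> **Algorithm 1: Monotone Selection**
>
> 1. Given $n$ observations, find the largest *stage* $j\ge0$ with $2n_j+5k_j\le n$. If there is none, return a fixed model with a random sign.
> 2. Set $I=j$. While $I>0$, stop with probability $7/8$, and otherwise decrease $I$ by one.
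> 3. Form $n_I$ degraded observations as in Definition 2.
> 4. Choose $\hat h\in\mathcal H_I$ maximizing $|v_{n_I}(h)|$ on them, with a fixed tie-breaking rule.
> 5. Apply the gate of size $k_j$ to $\hat h$, using fresh undegraded observations, and return the result.

The maximum exists because the proxies take finitely many values.

**Theorem 1.** *In every case of Table 1, under (7), Algorithm 1 has the following properties for every law of $(X,Y)$.*

1. *If $n'\le n$ and $\omega'\preceq\omega$, then $G(n',\omega')\le G(n,\omega)$.*
2. *If $\mathcal H_j=\mathcal H$ and $D_j=D$ for all $j$, then, for an absolute constant $C$,*
$$G(n,\omega)\ge\sup_{h\in\mathcal H}\mu(h)-\frac{C}{\theta(\omega)}\sqrt{\frac Dn}.$$
3. *There is a fixed sequence of finite classes for which $G(n,\omega)$ converges, for every $\omega$, to the best gain among all measurable models.*

See Appendix A.3 for the proof. The bound in part 2 has the same order as the usual bound for maximizing the proxy.

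For accuracy under symmetric noise, the order $\sqrt{d/n}/t$ is minimax optimal when $t$ exceeds a constant multiple of $\sqrt{d/n}$. Indeed, the standard agnostic lower bound uses posteriors within $O(\sqrt{d/n})$ of $1/2$ (Anthony and Bartlett, 1999, Theorem 5.2). Each is the noisy version of a clean posterior, under which all excess errors are $1/t$ times larger.

Pairing $\min(n_{\rm P},n_{\rm U})$ positive and unlabeled points and applying case (A) gives the following.

**Corollary 1 (ILS need not hurt AUC).** *For any $m$ fixed scorers, there is a randomized rule that returns one of them or its negation, without using $\pi$, $c$, or the identity of the PU setting. Given the sample sizes, its expected AUC is nondecreasing in $n_{\rm P}$, $n_{\rm U}$, and $c$, and is at least as large under OS as under TS. In both settings, its AUC regret is*
$$O\!\left(\frac1{1-\pi}\sqrt{\frac{\ln(2m)}{\min(n_{\rm P},n_{\rm U})}}\right).$$

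## 4 Making Any Learner Monotone

We now replace the candidate class by an arbitrary learning algorithm, within family (C).

### 4.1 Problem Statement

Let $\mathcal A$ be a possibly randomized learner that uses $n\ge2$ examples and is not told $t$. Let $G_{\mathcal A}(t)$ be its expected gain. We assume nothing about the complexity of its outputs or the shape of this curve.

We seek a monotone curve that is nearly as high as $\sup_{t'\le t}G_{\mathcal A}(t')$. Degrading the training sample once would forfeit the performance at the actual level $t$. We instead train along a path of increasingly noisy samples, starting from the original one.

### 4.2 The Proposed Wrapper

Put $\varepsilon=\sqrt{24\ln n/n}$ and $\rho=n^{-2}$.

> **Algorithm 2: Quality-Monotone Wrapper**
>
> 1. Let $k$ be the largest odd positive integer with $\Delta_k\ge4\varepsilon$. If there is none, return a fixed model with a random sign.
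> 2. Split the data into $n$ training examples $S_0$, $n$ validation observations, and $5k$ gate observations.
> 3. Obtain $S_{i+1}$ from $S_i$ by redrawing one uniformly chosen label from the replacement law. Put $h_i=\mathcal A(S_i)$, using fresh randomness. Compute these only as needed.
> 4. With probability $1-1/n$, take the *main branch*:
>    - Draw $N$ with $\Pr(N\ge i)=(1-\rho)^i$ for $i\ge0$.
>    - Degrade the validation data as in Definition 2, and score models by $|v_n(h)|$.
>    - Scan $h_N,h_{N-1},\dots,h_0$. Replace the incumbent exactly when the new score exceeds its score by more than $2\varepsilon$. Let $\hat h$ be the final incumbent.
> 5. Otherwise, take the *side branch*: put $\hat h=h_{N'}$, where $\Pr(N'\ge i)=(1-\rho/2)^i$.
> 6. Apply the gate of size $k$ to $\hat h$ and return the result.

**Theorem 2.** *Consider family (C) with any of its metrics in Table 1. Algorithm 2 uses at most $4n$ examples and $O(n^2)$ expected calls to $\mathcal A$. For every law of $(X,Y)$, its expected gain $G(t)$ is nondecreasing on $(0,1]$, and, for an absolute constant $C$,*
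$$G(t)\ge\sup_{0<t'\le t}G_{\mathcal A}(t')-\frac{C}{\theta(t)}\sqrt{\frac{\ln n}{n}}.$$

See Appendix A.4 for the proof. Improving the labels adds candidates at the clean end of the path. The cautious scan makes these additions harmless unless validation fails.

Rare failures still matter, because the claim is exact even when all gains are tiny. The side branch supplies an improvement proportional to those same gains, which offsets the failures.

In the OS setting, Theorem 2 applies to any PU algorithm. The wrapped algorithm never loses expected AUC as the label frequency increases on a pool of fixed size. If $\pi$ is known, the same guarantee is available for accuracy.

## 5 Accuracy with Two Unknown Flip Rates

Table 1 omits accuracy in family (B), and this omission is necessary. Call a distribution on a finite set *anchored* if it has points of positive mass with posteriors $0$ and $1$. Both flip rates are then identifiable, and thresholding the estimated noisy posterior at the midpoint of its range is consistent.

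**Proposition 2.** *Let $|\mathcal X|=3$. Suppose that a learner, told neither the prior nor the source, has expected error converging to the Bayes error for every anchored distribution and every source in (B). For every $\delta>0$, there are an anchored distribution, a sample size, and a symmetric noise level such that its expected error with clean labels exceeds that with noisy labels by at least $1/2-\delta$.*

See Appendix A.5 for the proof. Thus, identifiability of the noise is not sufficient for quality monotonicity. By Theorem 1, it is not necessary either.

## 6 Conclusion

For the metrics and supervision models in Table 1, a learner can guarantee that better labels never lower its expected performance, without knowing how good they are. For model selection, this costs a constant factor in the regret bound. Under replacement noise, it can be imposed on an arbitrary algorithm.

The constructions are randomized and have large constants, so they establish what is possible and are not yet practical. They also assume instance-independent corruption and do not preserve rates faster than $n^{-1/2}$. We leave open a black-box theorem for the two-parameter families (A) and (B), and one that is simultaneously monotone in the sample size.

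## A Proofs

### A.1 Proof of Proposition 1

**Proxy identities.** In the first row of Table 1, pairs from the same class contribute zero by antisymmetry. The mean is therefore
$$[p_1(1-p_0)-(1-p_1)p_0]\,\mu(h)=(p_1-p_0)\mu(h).$$
In the second row, the conditional mean of $Z-Z'$ given both clean examples is $(q_1-q_0)(Y-Y')/2$. Each of the two orders of unequal labels has probability $\pi(1-\pi)$, which gives the identity.

In the third row, $\mathbb E[2Z-1\mid X,Y]=tY$. In the fourth row, the mean is
$$\frac{\pi t}{3}\big(2\pi\,\mathbb E_{P_+}h-\mathbb Eh(X)\big)=\frac{\pi t}{3}\,\mathbb E[Yh(X)].$$
This proves (1).

**Degradation.** The range $\alpha_1-\alpha_0$ has density $6\lambda(1-\lambda)$, and $\alpha_1$ has density $3\lambda^2$. Their reciprocals have means $3$ and $3/2$.

In (A), the degraded parameters are $p_0+\alpha_i(p_1-p_0)$. They are the extremes of three uniform points in $[p_0,p_1]$. With probability $s^3$, all three points fall in $[p_0',p_1']$, and they are then independent and uniform on that interval. This proves (2). The same argument with $[0,t']\subseteq[0,t]$ covers (C).

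In (B), the degraded parameters are $\alpha_0+(\alpha_1-\alpha_0)q_i$. Let $\omega'$ arise from $\omega$ through $(\beta_0,\beta_1)$, so that $s=\beta_1-\beta_0$. Degrading $\omega'$ with $\alpha$ is the same as degrading $\omega$ with
$$\alpha_i'=\alpha_0+(\alpha_1-\alpha_0)\beta_i.$$
The pair $\alpha$ has density $6(\alpha_1-\alpha_0)$ on the triangle $0\le\alpha_0<\alpha_1\le1$. The linear map $\alpha\mapsto\alpha'$ sends this triangle into itself, has determinant $s$, and multiplies $\alpha_1-\alpha_0$ by $s$. Hence $\alpha'$ has density $6(\alpha_1'-\alpha_0')/s^2$ on the image. It follows that $\nu_\omega\ge s^2\nu_{\omega'}\ge s^3\nu_{\omega'}$.

In all three families, the degraded parameters show that the strength is multiplied by $\lambda$. ∎

### A.2 Proof of Lemma 1

We omit the subscript $k$ where possible.

**Majority votes.** Let $\chi(x)$ be the mean of the majority of $k$ independent signs with mean $x$. This is an odd polynomial with $\chi(1)=1$. Differentiating the binomial tail gives
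$$\chi'(x)=a_k(1-x^2)^{(k-1)/2},\qquad a_k=k\binom{k-1}{(k-1)/2}2^{-(k-1)}.$$
We have $a_1=1$. The standard bounds $1/(2\sqrt r)\le\binom{2r}{r}4^{-r}\le1/\sqrt{2r+1}$ for $r\ge1$ then give $\sqrt{k/2}\le a_k\le\sqrt k$ for all odd $k$.

For $x,u\ge0$ with $x+u\le1$, we have $1-(x+u)^2\le(1-x^2)(1-u^2)$. Thus $\chi'(x+u)\le\chi'(x)\chi'(u)/a_k$. Integrating over $u\in[0,1-x]$ yields $1-\chi(x)\le\chi'(x)/a_k$. Together with $\chi'\le a_k$, this gives
$$1-e^{-a_kx}\le\chi(x)\le\min(1,a_kx),\qquad x\in[0,1].\tag{8}$$

Put $\Phi(x)=\int_0^x\chi$ and $\varphi(x)=\Phi(x)/x$, an odd polynomial. By (1), one vote has mean $\varphi(\theta\mu(h))$. The gated gain is therefore $\mu(h)\varphi(\theta\mu(h))^5=\Psi(\theta|\mu(h)|)/\theta$, where
$$\Psi(x)=x\varphi(x)^5=\Phi(x)^5/x^4.$$
The function $(u,x)\mapsto u^5/x^4$ is jointly convex and nondecreasing in $u$ for $u\ge0$ and $x>0$. Since $\Phi$ is convex and nonnegative, $\Psi$ is convex. As $\Psi\ge0$ and $\Psi(0)=0$, its extension by zero is convex and nondecreasing. In particular, $\Psi(ux)\le u\Psi(x)$ for $u\in[0,1]$.

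**Proof of (3).** By (8), $x-\Phi(x)\le1/a_k$. Since $\varphi^5\ge1-5(1-\varphi)$, we obtain $\Psi(x)\ge x-5/a_k\ge x-114\Delta$.

**Proof of (4).** The case $x=0$ is trivial. For $x>0$, put
$$J(x)=x\chi(x)-\Phi(x)=\int_0^xu\chi'(u)\,du.$$
Then $x\Psi'-\Psi=5\Phi^4J/x^4$, so the first inequality is equivalent to
$$\Phi(x)^4\big(\Phi(x)-\tfrac54J(x)\big)/x^4\le\Psi(x-\Delta).\tag{9}$$

Let $x_0=10\Delta$. On $[0,x_0]$, Bernoulli's inequality gives $\chi'\ge a_k(1-kx_0^2/2)\ge\frac45a_k$. For $x\le x_0$, it follows that $\Phi(x)\le a_kx^2/2$ and $J(x)\ge2a_kx^2/5$. The left side of (9) is then nonpositive.

It remains to treat $x>x_0$ with $\Phi(x)>\frac54J(x)$. The ratio $J(x)/\chi(x)$ is the mean of the density proportional to $\chi'$ on $[0,x]$, so it is nondecreasing in $x$. Hence
$$J(x)/\chi(x)\ge J(x_0)/\chi(x_0)\ge2x_0/5=4\Delta.$$
The arithmetic-geometric mean inequality and the convexity of $\Phi$ give
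$$\Phi^4\big(\Phi-\tfrac54J\big)\le(\Phi-J/4)^5\le(\Phi-\Delta\chi)^5\le\Phi(x-\Delta)^5.$$
Since $x^4\ge(x-\Delta)^4$, this proves (9).

The second inequality in (4) follows from $\Psi(x-\Delta)\le\Psi((1-\Delta)x)\le(1-\Delta)\Psi(x)$.

**Proof of (5).** Inequality (4) remains true with $3$ in place of $4$. For $u\in(0,1]$, it gives
$$\frac{d}{du}\frac{\Psi(ux)}{u^4}=\frac{ux\Psi'(ux)-4\Psi(ux)}{u^5}\ge-\frac{3\Psi(ux-\Delta)}{u^5}\ge-\frac{3\Psi(x-\Delta)}{u^4}.$$
The last step uses $\Psi(ux-\Delta)\le\Psi(u(x-\Delta))\le u\Psi(x-\Delta)$. Integrating over $[s,1]$ and multiplying by $s^3$ proves (5).

**Proof of (6).** We have $a_{49k}\ge7\sqrt{k/2}\ge4a_k$. By (8),
$$x\big[\varphi_{49k}(x/2)-\varphi_k(x)\big]\ge\int_0^x\big[1-e^{-2a_ku}-\min(1,a_ku)\big]\,du.$$
The integrand vanishes at zero, is concave on $[0,1/a_k]$, and is negative from $1/a_k$ onward. It is therefore first nonnegative and then nonpositive. Its integral over $[0,\infty)$ is zero, so every partial integral is nonnegative. Hence $\varphi_k(x)\le\varphi_{49k}(x/2)$, which implies (6). ∎

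### A.3 Proof of Theorem 1

Fix $\omega$ and write $\theta=\theta(\omega)$. Define
$$x=\theta|\mu(\hat h)|,\qquad x_i^*=\theta\sup_{h\in\mathcal H_i}|\mu(h)|,\qquad \varepsilon_i=\Delta_{k_i}/21.$$
We keep this value of $\theta$ in these definitions even when the data come from another source.

The choice of $n_i$ gives $2\sqrt{D_i/n_i}\le\varepsilon_i$. The regret of maximizing $|v_{n_i}|$ is at most twice the uniform deviation in (7). Given $I=i$ and the degraded source $\tilde\omega$, we therefore have
$$\mathbb E[x\mid i,\tilde\omega]\ge x_i^*-\varepsilon_i\theta/\theta(\tilde\omega).\tag{10}$$

Fix a stage $j$, and put $\Psi=\Psi_{k_j}$ and $\Delta=\Delta_{k_j}$. Let $G_j$ denote the expected gain at this stage. The numbers $r_j=\mathbb E\,7^{j-I}$ satisfy $r_0=1$ and $r_j=\frac78+\frac78r_{j-1}$, so $r_j\le7$. Since $3\varepsilon_i=7^{j-i-1}\Delta$,
$$\mathbb E[3\varepsilon_I]\le\Delta,\qquad3\varepsilon_i\ge\Delta\quad\text{for }i<j.\tag{11}$$

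**Monotonicity in the source.** Let $\omega'\preceq\omega$ and $s=\theta(\omega')/\theta$. Put
$$F_i(\tilde\omega)=\mathbb E[\Psi(x)\mid i,\tilde\omega],\qquad L_i(\tilde\omega)=\Psi\big(x_i^*-\varepsilon_i\theta/\theta(\tilde\omega)\big).$$
By (10) and Jensen's inequality, $F_i\ge L_i$. Also,
$$\int L_i\,d\nu_\omega=\mathbb E\Psi(x_i^*-\varepsilon_i/\lambda)\ge\mathbb E\Psi\big(x_i^*-\varepsilon_i/(s\lambda)\big)=\int L_i\,d\nu_{\omega'},$$
and the left side is at least $\Psi(x_i^*-3\varepsilon_i)$ by Jensen's inequality. Applying (2) to the nonnegative function $F_i-L_i$ now gives
$$\int F_i\,d\nu_\omega\ge s^3\int F_i\,d\nu_{\omega'}+(1-s^3)\Psi(x_i^*-3\varepsilon_i).\tag{12}$$
The average of the left side over $I$ is $\theta G_j(\omega)$.

Under $\omega'$, Lemma 1 gives $\theta G_j(\omega')=\mathbb E_{\omega'}[\Psi(sx)/s]$. By (5) and $x\le x_I^*$,
$$\theta G_j(\omega')\le\mathbb E_I\Big[s^3\int F_I\,d\nu_{\omega'}+(1-s^3)\Psi(x_I^*-\Delta)\Big].$$
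Subtracting this from the average of (12) yields
$$\theta\big[G_j(\omega)-G_j(\omega')\big]\ge(1-s^3)\,\mathbb E\big[\Psi(x_I^*-3\varepsilon_I)-\Psi(x_I^*-\Delta)\big].$$
For $I<j$, the bracket on the right is nonincreasing in $x_I^*$, by (11) and convexity. Replacing $x_I^*$ by $x_j^*$ therefore cannot increase the expectation. After this replacement, the expectation is nonnegative by (11) and Jensen's inequality.

**Monotonicity in the sample size.** The gain is constant within a stage. It is zero before stage $0$, and $G_0\ge0$. For $j\ge1$, let $\mathbb E_{j-1}$ refer to selection at stage $j-1$. By (6), and by (5) with $s=1/2$,
$$\theta G_{j-1}(\omega)\le\mathbb E_{j-1}[2\Psi(x/2)]\le\tfrac18\mathbb E_{j-1}\Psi(x)+\tfrac78\Psi(x_j^*-\Delta).$$
By (10), $\mathbb E[x\mid I=j]\ge x_j^*-3\varepsilon_j\ge x_j^*-\Delta$. Jensen's inequality bounds the right side by
$$\tfrac18\mathbb E_{j-1}\Psi(x)+\tfrac78\mathbb E[\Psi(x)\mid I=j]=\theta G_j(\omega).$$
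This proves part 1.

**Regret.** By (3), (10), and (11),
$$\theta G_j(\omega)\ge\mathbb E\,x_I^*-115\Delta_{k_j}.\tag{13}$$
For a fixed class, stage $j$ is used only when $n<2n_{j+1}+5k_{j+1}=O(D\,49^j)$. Hence $\Delta_{k_j}=O(\sqrt{D/n})$. Before stage $0$, we have $n=O(D)$, and the bound is trivial for large $C$. This proves part 2.

**Consistency.** Take nested finite partitions that generate the Borel sets. For accuracy, let $\mathcal H_j$ contain all classifiers constant on the cells of the $j$th partition. For AUC, take all such scorers with integer values between $1$ and the number of cells. Since $I\to\infty$ in probability as $j\to\infty$, by (13) it suffices to show that the best gains in these classes approach the optimum.

For accuracy, the optimal gain is $\mathbb E|2\eta(X)-1|$, where $\eta$ is the posterior. For AUC, let $X,X'$ be independent with law $(P_++P_-)/2$, and let $\eta$ be the posterior under this mixture. Then
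$$\mu(h)=2\,\mathbb E\big[(\eta(X)-\eta(X'))\operatorname{sgn}(h(X)-h(X'))\big],$$
so the optimum is $2\,\mathbb E|\eta(X)-\eta(X')|$.

In both cases, the optimum over $\mathcal H_j$ is obtained by replacing $\eta$ with its cell averages. These converge to $\eta$ in $L^1$ by the martingale convergence theorem. This proves part 3. ∎

### A.4 Proof of Theorem 2

If no $k$ exists, then $G=0$ and $64\varepsilon>1$, so the theorem is immediate. Otherwise, put $\Psi=\Psi_k$ and $\Delta=\Delta_k$. Since $k+2\le3k$, maximality of $k$ gives
$$2/n\le4\varepsilon\le\Delta\le7\varepsilon.$$
Also $k\le(64\varepsilon)^{-2}\le n/10$, so the algorithm uses $3n+10k\le4n$ examples. The number of calls follows from $\mathbb E(N+1)=n^2$.

Fix $t$ and put $\theta=\theta(t)$. Write
$$x_i=\theta|\mu(h_i)|,\qquad x=\theta|\mu(\hat h)|,\qquad x^*=\max_{0\le i\le N}x_i.$$

**Step 1: validation failures.** Say that validation *fails* if $|v_n(h_i)-\lambda\theta\mu(h_i)|>\varepsilon$ for some $i\le N$. Given $N$, the candidates, and $\lambda$, Hoeffding's inequality bounds the probability of failure by $(N+1)\delta$, where $\delta=2n^{-12}$.

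Without failure, each replacement of the incumbent increases its value $x_i$. The final score is always within $2\varepsilon$ of the largest score, so without failure we also have
$$x\ge x^*-4\varepsilon/\lambda.\tag{14}$$

Define $W=\mathbb E[(N+1)\Psi(x^*)]$ and $B=\mathbb E\Psi(x_{N'})$. Bounding a maximum by a sum, and using the independence of $N$ from the path, gives
$$W\le\sum_{i\ge0}(i+1/\rho)(1-\rho)^i\,\mathbb E\Psi(x_i).$$
We have $1-\rho\le(1-\rho/2)^2$ and $(i+1/\rho)(1-\rho/2)^i\le2/\rho$. Since $\Pr(N'=i)=(\rho/2)(1-\rho/2)^i$, it follows that
$$W\le4B/\rho^2=4n^4B.\tag{15}$$

**Step 2: the derivative.** Fix one branch, and temporarily allow the training, validation, and gate samples to have separate levels. Its expected gain is a polynomial in these three levels. On the diagonal, $\theta t$ times its derivative is $T_1+T_2+T_3$, with one term for each sample.

For the training term, let $F(S)=\mathbb E[\Psi(x)\mid S_0=S]$, with $\theta$ and the other two levels held fixed. The law $Q_t$ of one example is affine in $t$, so $t\,\partial_tQ_t=Q_t-Q_0$. Redrawing a label turns $Q_t$ into $Q_0$. The product rule therefore gives
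$$T_1=n\big[\mathbb EF(S_0)-\mathbb EF(S_1)\big].$$

The degraded validation level has density $3u^2/t^3$ on $[0,t]$. Differentiating the corresponding integral gives
$$T_2=3\big[\tilde{\mathbb E}\Psi(x)-\mathbb E\Psi(x)\big],$$
where $\tilde{\mathbb E}$ refers to a run with $\lambda=1$.

Finally, the strength is proportional to the level. Lemma 1 and (4) give
$$T_3=\mathbb E[x\Psi'(x)-\Psi(x)]\ge4\,\mathbb E[\Psi(x)-\Psi(x-\Delta)].$$

**Step 3: the main branch.** Given $N\ge1$, the variable $N-1$ has the original law of $N$. The scan of $h_N,\dots,h_1$ is thus a complete run started from $S_1$. Examining $h_0$ cannot lower the incumbent's value unless validation fails. In that event, $\Psi$ of this value falls by at most $\Psi(x^*)$. Hence
$$\mathbb EF(S_0)\ge(1-\rho)\mathbb EF(S_1)-\delta W.$$
Since $\mathbb EF(S_0)=\mathbb E\Psi(x)$ and $\rho\le1/2$, this yields
$$T_1\ge-\tfrac2n\,\mathbb E\Psi(x)-2n\delta W.$$

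Next, apply (14) with $\lambda=1$. The candidate list has the same law under both expectations, and $x\le x^*$. Therefore
$$\tilde{\mathbb E}\Psi(x)\ge\mathbb E\Psi(x^*-\Delta)-\delta W\ge\mathbb E\Psi(x-\Delta)-\delta W.$$
Adding the three terms gives
$$T_1+T_2+T_3\ge\mathbb E[\Psi(x)-\Psi(x-\Delta)]-\tfrac2n\mathbb E\Psi(x)-(2n+3)\delta W\ge-4n\delta W.$$
The last inequality uses (4), $\Delta\ge2/n$, and $n\ge2$.

**Step 4: the side branch.** Here $T_2=0$ and $\mathbb EF(S_0)=B$. Memorylessness gives $B\ge(1-\rho/2)\mathbb EF(S_1)$, so $T_1\ge-B/n$. By (4), $T_3\ge4\Delta B$. The three terms sum to at least $B/n$.

Weighting the branches by their probabilities and using (15), we obtain
$$\theta t\,G'(t)\ge B/n^2-4n\delta W\ge B\,(n^{-2}-32n^{-7})\ge0.$$
This proves monotonicity.

**Step 5: performance.** By (3), (14), and $\mathbb E[1/\lambda]=3/2$,
$$\theta G(t)\ge\mathbb E\,x^*-6\varepsilon-\delta n^2-114\Delta-1/n.$$

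For $t/n^2\le t'\le t$, let $K$ be an independent Poisson variable with mean $n\ln(t/t')$. During the first $K$ steps, the labels are left untouched independently, each with probability $t'/t$. Thus $S_K$ is an i.i.d. sample at level $t'$. Since $\Pr(K>N)\le\rho\,\mathbb EK\le2\ln n/n$,
$$\mathbb E\,x^*\ge\theta G_{\mathcal A}(t')-2\ln n/n.$$

For $t'<t/n^2$, the sample laws at levels $t'$ and $t/n^2$ are within total variation distance $1/n$. Their expected gains differ by at most $2/n$. All error terms are $O(\varepsilon)$, which proves the bound. ∎

### A.5 Proof of Proposition 2

Let $\mathcal X=\{0,1,2\}$, with masses $(1-\gamma,\gamma,0)$ for some $\gamma\in(0,1/2)$. Let $b_n$ be the probability that the learner predicts $+1$ at the point $0$ when all observed labels are fair coins. By exchanging the classes if necessary, assume that $b_n\le1/2$ for infinitely many $n$.

First take posteriors $\eta(0)=1$ and $\eta(1)=0$, with source $(q_0,q_1)=(0,\gamma)$. This distribution is anchored and has Bayes error zero. By consistency, we can fix $n$ such that $b_n\le1/2$ and the learner predicts $+1$ at $0$ with probability at least $1-\gamma$.

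Now take $\eta(0)=\gamma$ and $\eta(1)=0$. With clean labels, the sample has exactly the law just considered. The expected error is therefore at least $(1-\gamma)^3$. With fair-coin labels, the conditional error at $0$ is $b_n(1-\gamma)+(1-b_n)\gamma\le1/2$, so the total error is at most $1/2+\gamma$. The difference is at least $1/2-4\gamma$.

Finally, move a small mass to the point $2$ and put $\eta(2)=1$, making this distribution anchored. Replace the fair-coin labels by symmetric noise at a small level $t>0$. Since $n$ is fixed, both changes can have an arbitrarily small effect on the expected errors. Choosing $\gamma<\delta/4$ completes the proof. ∎
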